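\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kl}{\textnormal{kl}}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill $\Box$}

\title{A Short Proof of the Optimality of\\ Decentralized Parsimonious Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the Multiplayer Multi-Armed Bandit (MMAB) problem, in which $M$ cooperating players share $K$ Bernoulli arms and earn nothing on an arm where they collide. Proutiere and Wang \cite{PW} showed that their DPE (Decentralized Parsimonious Exploration) algorithm attains the optimal centralized regret asymptotically, with finite expected communication. We give a short elementary proof of this theorem, for the same algorithm. The proof uses a single kind of bad event, and bounds its expected number of occurrences by summing binomial probabilities. It needs no martingale, stopping time or external concentration inequality. It also covers ties between arms on the same side of the optimal set, and shows that the $\log\log$ term in the DPE index can be dropped.
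\end{abstract}

\section{The Multiplayer MAB problem}

There are $M$ players and $K>M$ arms. The players know $K$, but need not know $M$. In every round, each of them selects an arm. A player who is alone on arm $k$ receives and observes a Bernoulli reward with mean $\mu_k\in[0,1]$, drawn independently across arms and rounds. Players who share an arm receive nothing, and observe that they have collided. Each player acts on her own observations only. We label the arms by decreasing means, and assume that
$$
\mu_1\ge\ldots\ge\mu_M>\mu_{M+1}\ge\ldots\ge\mu_K .
$$
This includes the setting of \cite{PW}, where all the inequalities are strict.

The {\it loss} of a round is $\sum_{k\le M}\mu_k$ minus the sum of the means of the arms selected by exactly one player. It lies in $[0,M]$. The regret $R^\pi(T)$ of a policy $\pi$ is the expected total loss of the first $T$ rounds. (The formula displayed in \cite{PW} does not deduct the rewards lost in collisions, so an upper bound on $R^\pi(T)$ applies to it as well.)

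Let $\kl(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, with the convention $0\cdot\infty=0$. The benchmark is
$$
C(\mu)=\sum_{k>M}\frac{\mu_M-\mu_k}{\kl(\mu_k,\mu_M)} .
$$
Extending the work of Lai and Robbins \cite{LR}, Anantharam, Varaiya and Walrand \cite{AVW} proved that $\liminf_T R^\pi(T)/\log T\ge C(\mu)$ for every policy, even a centralized one, whose regret is $o(T^\alpha)$ for all $\alpha>0$ and all means. The main theorem of \cite{PW}, see also \cite{WPAJR}, is the matching upper bound for DPE. This upper bound is the result proved here.

\section{Decentralized Parsimonious Exploration}

This section recalls the algorithm of \cite{PW}. One player, the {\it leader}, does all the learning. The others, the {\it followers}, rotate over the arms that she currently ranks best. The idea of exploring with only one of the $M$ plays comes from Combes, Magureanu, Proutiere and Laroche \cite{CMPL}, and the use of collisions as messages from Boursier and Perchet \cite{BP}.

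\subsection{Initialization phase}\label{sec:init}

{\bf Orthogonalization.} Each player looks for a seat in $\{1,\ldots,K-1\}$, through attempts lasting $K+1$ rounds. In the first round of an attempt, seated players select their seats. Each unseated player selects a uniform arm in $\{1,\ldots,K-1\}$, which becomes her seat if she does not collide. During the next $K$ rounds, unseated players stay on arm $K$, and the player seated at $k$ stays on $k$, apart from a visit to arm $K$ in the $k$-th of these rounds. Everybody thus learns whether someone is still unseated, and the attempts stop when nobody is.

\medskip\noindent
{\bf Rank assignment.} For $k=1,\ldots,K-1$ in turn, $K-1$ rounds are reserved in which the occupant of seat $k$, if any, sweeps the arms $1,\ldots,K-1$ while the others remain seated. The collisions reveal the occupied seats to all. The players deduce $M$ and rank themselves by seat number. The leader is the player of rank 1.

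\medskip
In each attempt, a given unseated player succeeds with probability at least $(K-M)/(K-1)\ge 1/(K-1)$. Hence the expected number of attempts is at most $M(K-1)$, and the expected length of the phase is at most $M(K-1)(K+1)+(K-1)^2\le 2MK^2$.

\subsection{Exploration-exploitation phase}

We follow Algorithm 1 of \cite{PW}, but index its variables by blocks. As there, the clock $t\ge1$ and the statistics only take into account the rounds of this phase. Block $s$ consists of the rounds with $\lfloor t/M\rfloor=s$.

We say that an arm is {\it sampled} when the leader selects it. At the start of block $s$, let $N_k(s)$ be the number of samples of arm $k$, and $\hat\nu_k(s)$ their average (zero if there is none). The KL-UCB index \cite{GC} of the arm is
$$
d_k(s)=\sup\{q\in[0,1]: N_k(s)\,\kl(\hat\nu_k(s),q)\le f(sM)\},
$$
where $f(t)=\log t+4\log\log t$. The leader computes:
\begin{itemize}
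\item a set ${\cal N}(s)$ of $M$ arms with the largest averages, which all the players hold as an ordered list (see \S\ref{sec:comm});
\item an arm $\hat M(s)$ with the smallest average in ${\cal N}(s)$, and the {\it threshold} $\theta(s)=\hat\nu_{\hat M(s)}(s)$;
\item the set ${\cal B}(s)=\{k\notin{\cal N}(s): d_k(s)\ge\theta(s)\}$.
\end{itemize}
The tie-breaking rule, the common initial list, and the value given to the index when $sM\le2$ play no role in the analysis.

In round $t$, the player of rank $i$ selects entry $[(t+i)\bmod M]+1$ of the list, with one exception. When the leader's entry is $\hat M(s)$ and ${\cal B}(s)\ne\emptyset$, with probability $1/2$ she selects a uniform arm of ${\cal B}(s)$ instead. These selections never collide.

For $s\ge3$ we have $f(sM)\ge\log s>0$, and so $d_k(s)\ge\hat\nu_k(s)$. Consequently ${\cal N}(s)\cup{\cal B}(s)=\{k:d_k(s)\ge\theta(s)\}$, and the following holds.
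\begin{itemize}
\item[(P)] In a block $s\ge3$, each arm $k$ is sampled at most once. Given the past, it is sampled with probability at least $1/(2K)$ if $d_k(s)\ge\theta(s)$, and it is not sampled otherwise.
\end{itemize}

\subsection{Communication phases}\label{sec:comm}

A communication phase replaces one entry of the list. The followers keep rotating over the old list, and the leader addresses them in the order of their ranks, for $1+M+K$ rounds each. She collides with the addressed follower in the first round as a signal, in one of the next $M$ rounds to designate the entry, and in one of the last $K$ rounds to name the new arm. In the other rounds she selects her own entry. From her rank and the time of the signal, each follower knows when the phase starts and ends. At its end, all the players update the list and resume from the same value of the clock.

A phase lasts $(M-1)(1+M+K)\le 2KM$ rounds. The description in \cite{PW} treats a single replacement. If several arms change between two blocks, the phase is repeated for each of them. Thus a change ${\cal N}(s)\neq{\cal N}(s-1)$ takes at most $2KM^2$ rounds to communicate.

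\section{Regret Analysis}

We now prove the result of Proutiere and Wang.

\begin{theorem}\label{th1}
For every $\mu$ with $\mu_M>\mu_{M+1}$, the policy $\pi=$ DPE satisfies
$$
\limsup_{T\to\infty}\frac{R^\pi(T)}{\log T}\le\sum_{k>M}\frac{\mu_M-\mu_k}{\kl(\mu_k,\mu_M)} .
$$
Moreover, the total number of communication rounds has finite expectation.
\end{theorem}

The proof in \cite{PW}, adapted from \cite{CMPL}, bounds several families of exceptional rounds separately, using two tools. One is a deviation bound along random sets of rounds, obtained from an exponential supermartingale, optional stopping, and a further concentration argument for the leader's coin flips. The other is the self-normalized inequality of Garivier and Capp\'e \cite[Theorem 10]{GC}, whose proof requires peeling. To our knowledge, the other analyses of parsimonious exploration \cite{LVC,WPAJR,WXL} follow the same route.

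We use neither tool. Instead we fix the number of samples and the average of an arm, and ask for how long the arm can disturb the algorithm in this state. The answer, multiplied by the probability of reaching the state, is summable over all the states where the average is inaccurate.

The ingredients have precedents. The closest is the waiting-time analysis of Honda and Takemura \cite{HT}, applied to single-player KL-UCB by Honda \cite{H}. Step (b) of Lemma \ref{lem:bad} is their idea, with the method of types \cite[Chapter 11]{CT} in place of the Chernoff bound and the integration by parts of \cite{H}. Step (a) compares the probability of an event with that of a pull, as Agrawal and Goyal \cite{AG} do for Thompson sampling. The final count of explorations is the usual one for KL-UCB, also used in \cite{PW}. The contribution here is definition (\ref{eq:mis}), together with the observation that one count over states then handles all the randomness in the analysis.

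\subsection{Preliminaries}

The {\it state} of arm $k$ in block $s$ is the pair $(N_k(s),\hat\nu_k(s))$. For each $n\ge0$ there are $n+1$ possible states $(n,u)$. Let $V_k(n,u)$ be the event that arm $k$ is in state $(n,u)$ in some block.

\begin{lemma}\label{lem:visit}
For every state $(n,u)$ and every $v$ between $u$ and $\mu_k$, endpoints included,
$$
\PP[V_k(n,u)]\le e^{-n\,\kl(u,v)}\,e^{-2n(\mu_k-v)^2}.
$$
\end{lemma}

\bp The case $n=0$ is trivial. If $n\ge1$ and $\mu_k\in\{0,1\}$, then either the probability is zero, or $u=v=\mu_k$ and the bound is 1. Assume now that $n\ge1$ and $0<\mu_k<1$, and put $j=nu$. Given the past, each new sample of arm $k$ is Bernoulli with mean $\mu_k$. So the probability that its first $n$ samples exist and form a given binary word with $j$ ones is at most $\mu_k^j(1-\mu_k)^{n-j}$. Hence
\begin{align}
\PP[V_k(n,u)]&\le\binom nj\mu_k^j(1-\mu_k)^{n-j}\label{eq:binom}\\
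&=\binom nj u^j(1-u)^{n-j}\,e^{-n\,\kl(u,\mu_k)}\le e^{-n\,\kl(u,\mu_k)},\nonumber
\end{align}
because a binomial probability is at most 1. Finally, since $q(1-q)\le1/4$ and $v$ lies between $u$ and $\mu_k$,
\begin{equation}\label{eq:kl}
\kl(u,\mu_k)-\kl(u,v)=\int_v^{\mu_k}\frac{q-u}{q(1-q)}\,dq\ge4\int_v^{\mu_k}(q-v)\,dq=2(\mu_k-v)^2 .
\end{equation}
\ep

\subsection{Proof of Theorem \ref{th1}}

Fix $\delta>0$ such that any two distinct means differ by more than $2\delta$. In particular $\delta<1/2$. Arm $k$ is {\it accurate} in block $s$ if $|\hat\nu_k(s)-\mu_k|<\delta$. It is {\it misleading} in a block $s\ge3$ if
\begin{equation}\label{eq:mis}
\text{it is not accurate}\quad\text{and}\quad\max\{d_k(s),\,\mu_k-\delta\}\ge\theta(s).
\end{equation}
In words, an estimation error counts only if the arm passes the threshold, or deserves to. Block $s$ is {\it bad} if $s\le2$ or if some arm is misleading in it, and {\it good} otherwise. Let $Z$ be the total number of bad blocks, over an infinite horizon.

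\begin{lemma}\label{lem:good}
In a good block $s$, we have ${\cal N}(s)=\{1,\ldots,M\}$ and $\mu_{\hat M(s)}=\mu_M$. If an arm $k>M$ is sampled in this block, then
$$
N_k(s)\,\kl(\mu_k+\delta,\mu_M-\delta)\le f(sM).
$$
\end{lemma}

\bp We omit the argument $s$, and write $j=\hat M$. By (\ref{eq:mis}), every arm with $d_k\ge\theta$ is accurate. This covers the arms of ${\cal N}$, so $|\theta-\mu_j|<\delta$.
\begin{itemize}
\item If $\mu_k>\mu_j$, then $\mu_k-\delta>\theta$. So $k$ is accurate by (\ref{eq:mis}), which gives $\hat\nu_k>\theta$ and $k\in{\cal N}$.
\item If $\mu_k<\mu_j$, then $\mu_k+\delta<\theta$. So $k$ cannot both be accurate and satisfy $\hat\nu_k\ge\theta$, and hence $k\notin{\cal N}$.
\end{itemize}
Thus ${\cal N}$ consists of the $M$ arms with the largest means, and $\mu_j=\mu_M$.

A sampled arm $k>M$ has $d_k\ge\theta$ by (P), so it is accurate, and
$$
\hat\nu_k<\mu_k+\delta<\mu_M-\delta<\theta\le d_k .
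$$
Since $\kl(a,b)$ increases when $a$ and $b$ move apart, the definition of the index yields $N_k\,\kl(\mu_k+\delta,\mu_M-\delta)\le N_k\,\kl(\hat\nu_k,\mu_M-\delta)\le f(sM)$. \ep

\begin{lemma}\label{lem:bad}
$\EE[Z]\le3K^2\delta^{-4}$.
\end{lemma}

\bp Fix an arm $k$ and a state $(n,u)$ with $|u-\mu_k|\ge\delta$, and write $V=V_k(n,u)$. If the arm is misleading in a block $s\ge3$ while in this state, then one of the following events occurs:
\begin{align*}
A_s&=\{k\text{ is in state }(n,u)\text{ in block }s,\text{ and }d_k(s)\ge\theta(s)\},\\
A'_s&=\{k\text{ is in state }(n,u)\text{ in block }s,\text{ and }d_k(s)<\mu_k-\delta\}.
\end{align*}

\noindent
(a) Once sampled, the arm leaves its state forever. So the events $A_s\cap\{k\text{ is sampled in block }s\}$ are disjoint subsets of $V$. By (P), and Lemma \ref{lem:visit} with $v=u$,
$$
\sum_{s\ge3}\PP[A_s]\le2K\sum_{s\ge3}\PP[A_s,\ k\text{ is sampled in block }s]\le2K\,\PP[V]\le2Ke^{-2n\delta^2}.
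$$

\noindent
(b) On $A'_s$ we have $u\le d_k(s)<\mu_k-\delta$, and therefore $n\,\kl(u,\mu_k-\delta)>f(sM)\ge\log s$. So $A'_s$ is empty unless $u<\mu_k-\delta$ and $s<e^{n\,\kl(u,\mu_k-\delta)}$. For such $u$, the inclusion $A'_s\subseteq V$ and Lemma \ref{lem:visit} with $v=\mu_k-\delta$ give
$$
\sum_{s\ge3}\PP[A'_s]\le e^{n\,\kl(u,\mu_k-\delta)}\,\PP[V]\le e^{-2n\delta^2}.
$$

\noindent
Summing over the arms and the states, and adding blocks $0,1,2$, we get
$$
\EE[Z]\le3+K(2K+1)\sum_{n\ge0}(n+1)e^{-2n\delta^2}=3+\frac{K(2K+1)}{(1-e^{-2\delta^2})^2}.
$$
This is at most $3K^2\delta^{-4}$, as $K\ge2$, $\delta<1/2$ and $1-e^{-2\delta^2}\ge\delta^2$. \ep

\medskip\noindent
{\bf Proof of Theorem \ref{th1}.} By Lemma \ref{lem:good}, ${\cal N}(s)\ne{\cal N}(s-1)$ forces block $s$ or block $s-1$ to be bad. So there are at most $2Z$ changes, and at most $4KM^2Z$ communication rounds. The second claim follows from Lemma \ref{lem:bad}.

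Let $T\ge3$. A round costs at most $M$. Hence the initialization, the communication phases and the bad blocks together have expected loss at most
$$
2M^2K^2+(4KM^3+M^2)\,\EE[Z].
$$
In a good block, by Lemma \ref{lem:good}, the only possible loss is $\mu_M-\mu_k$, incurred when an arm $k>M$ is sampled. If this happens within the first $T$ rounds, then $3\le sM\le T$, and so $N_k(s)\le f(T)/\kl(\mu_k+\delta,\mu_M-\delta)$. Each such sample increases $N_k$, so there are at most $1+f(T)/\kl(\mu_k+\delta,\mu_M-\delta)$ of them. Collecting the terms and applying Lemma \ref{lem:bad}, we obtain
\begin{equation}\label{eq:final}
R^\pi(T)\le\sum_{k>M}\frac{(\mu_M-\mu_k)\,f(T)}{\kl(\mu_k+\delta,\mu_M-\delta)}+16K^3M^3\delta^{-4}.
\end{equation}
Divide by $\log T$, let $T\to\infty$, and then let $\delta\to0$. \ep

\medskip\noindent
{\bf Remarks.} (i) The proof only requires $f$ to be nondecreasing and at least $\log t$ for $t\ge3$, with $f(t)/\log t\to1$. So Theorem \ref{th1} also holds for $f(t)=\log t$, as was known for single-player KL-UCB (see \cite{H}).

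\smallskip\noindent
(ii) The constant term in (\ref{eq:final}) grows as $\delta^{-4}$, against $\delta^{-2}$ in the proof of \cite{PW}. This has no effect on Theorem \ref{th1}. The appendix, which is not needed for the theorem, recovers the order $\delta^{-2}$.

\begin{thebibliography}{99}

\bibitem{AG} S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. In {\it AISTATS}, 2013.

\bibitem{AVW} V. Anantharam, P. Varaiya, and J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays. Part I: I.I.D. rewards. {\it IEEE Transactions on Automatic Control}, 32(11):968--976, 1987.

\bibitem{BP} E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In {\it NeurIPS}, 2019.

\bibitem{CMPL} R. Combes, S. Magureanu, A. Proutiere, and C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. In {\it ACM SIGMETRICS}, 2015.

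\bibitem{CT} T. Cover and J. Thomas. {\it Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{GC} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. In {\it COLT}, 2011.

\bibitem{H} J. Honda. A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839, 2019.

\bibitem{HT} J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In {\it COLT}, 2010.

\bibitem{LVC} P. Lagr\'ee, C. Vernade, and O. Capp\'e. Multiple-play bandits in the position-based model. In {\it NIPS}, 2016. arXiv:1606.02448.

\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. {\it Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{LS} T. Lattimore and C. Szepesv\'ari. {\it Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{PW} A. Proutiere and P.-A. Wang. An optimal algorithm for multiplayer multi-armed bandits. arXiv:1909.13079, 2019.

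\bibitem{WPAJR} P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. In {\it AISTATS}, 2020.

\bibitem{WXL} X. Wang, H. Xie, and J. C. S. Lui. Multi-player multi-armed bandits with finite shareable resources arms: Learning algorithms \& applications. In {\it IJCAI}, 2022. arXiv:2204.13502.

\end{thebibliography}

\appendix

\section{A sharper constant term}

The states with the same $n$ can be summed with Chernoff's bound, as in the treatment of KL-UCB in \cite[Chapter 10]{LS}, where a form of (\ref{eq:kl}) also appears.

\begin{lemma}
For $f(t)=\log t+4\log\log t$, we have $\EE[Z]\le4K^2\delta^{-2}$.
\end{lemma}

\bp Chernoff's bound states that the average $\bar Y$ of $n\ge1$ independent Bernoulli variables with mean $p$ satisfies $\PP[n\,\kl(\bar Y,p)\ge x]\le2e^{-x}$ for all $x>0$. With (\ref{eq:binom}), it gives
$$
\sum_{u:\ n\,\kl(u,\mu_k)\ge x}\PP[V_k(n,u)]\le2e^{-x}.
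$$
Fix $k$, and note that $\sum_{n\ge1}2e^{-2n\delta^2}\le\delta^{-2}$. By (\ref{eq:kl}), the states considered in Lemma \ref{lem:bad} satisfy $n\,\kl(u,\mu_k)\ge2n\delta^2$. So the events $A_s$ contribute at most $2K(1+\delta^{-2})$ in total. Again by (\ref{eq:kl}), $A'_s$ requires $n\ge1$ and $n\,\kl(u,\mu_k)\ge f(s)+2n\delta^2$. (Both inequalities are trivial when $\mu_k\in\{0,1\}$.) So the events $A'_s$ contribute at most $\delta^{-2}\sum_{s\ge3}(s\log^4s)^{-1}\le\delta^{-2}$. Altogether,
$$
\EE[Z]\le3+2K^2+K(2K+1)\delta^{-2}\le4K^2\delta^{-2}.
$$
\ep

\end{document}
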